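# Bounded Action Theories with Unknown Objects: The Limits of Planning and Online Verification

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how much incomplete information a bounded situation calculus action theory can have before planning becomes undecidable. De Giacomo, Lespérance and Patrizi showed that one can decide whether all models of such a theory satisfy a μ-calculus property. We show that this does not extend to finding one action sequence that works in all models. Plan existence is undecidable with four unary fluents, each true of at most one object, when the only unknown is the identity of one object. Hence verification over online executions is undecidable, contrary to published claims.

We then classify all bounded initial descriptions, allowing a theory to add fluents whose initial extensions are known. Let $u(n)$ count the possibly true atoms over the constants of the description and $n$ further objects. For arbitrary actions, planning and online verification are decidable exactly when $u$ is constant. For STRIPS actions with negative preconditions and equality, online verification is decidable exactly when $u(n)\le n+O(1)$, and planning for conjunctions of ground literals exactly when $u(n)=O(n)$. The last problem is NEXPTIME-complete when the description is part of the input, fluent arity is bounded, and the bound is written in unary.

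## 1 Introduction

The situation calculus [1] can describe an infinite supply of objects, and an agent who knows only part of the truth about them. De Giacomo, Lespérance and Patrizi [2] identified a class of theories that has both features and still admits verification. In a *bounded* action theory, each fluent holds of a bounded number of tuples in each executable situation. For these theories, entailment of first-order μ-calculus properties is decidable, even if the initial situation is incompletely described.

This result treats the models of the theory one at a time. It tells us whether *in every model there is* an action sequence that achieves a goal. An agent who does not know which model is the true one needs *one sequence that works in every model*. That is the standard notion of a plan in the situation calculus, also called a conformant plan. More generally, we may want to verify the agent's *online executions*, in which it performs only actions that it knows to be possible.

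How far does the result of [2] extend in this direction? Its conclusion points to two answers and asks for them to be reconciled. One approach bounds the number of atoms that the agent considers possibly true [3]. The other drops this requirement, and asserts that online verification is decidable for all bounded theories [4, 5].

We show that the latter assertion is false, and we locate the boundary exactly. Fix a bounded initial description, and consider all bounded theories obtained by adding actions and completely specified fluents to it. Let $u(n)$ be the number of possibly true atoms over its constants and $n$ further objects. This is a computable polynomial, and it determines decidability as follows.

| Level | $u(n)$ | Arbitrary actions: planning, online verification | STRIPS: online verification | STRIPS: planning |
|---|---|---|---|---|
| 0 | constant | decidable | decidable | decidable |
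| 1 | $n+O(1)$ | **undecidable** | decidable | decidable |
| 2 | $cn+O(1)$, $c\ge2$ | **undecidable** | **undecidable** | decidable |
| 3 | degree at least 2 | **undecidable** | **undecidable** | **undecidable** |

Here STRIPS preconditions may contain negative literals and equality, and STRIPS goals are conjunctions of ground literals.

Level 0 corresponds to the condition of [3]. So, for arbitrary actions, no further initial description can be admitted. The reason is that bounding each possible world does not bound what the agent knows about which worlds are possible, and this knowledge can serve as unlimited memory.

We proceed as follows. Section 2 recalls bounded theories, and Section 3 defines the two decision problems. Section 4 states the classification. Its negative and positive halves are proved in Sections 5 and 6. Section 7 gives the complexity of the decidable STRIPS planning problem. We discuss earlier work in Section 8 and conclude in Section 9.

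## 2 Preliminaries

We use basic action theories as in [2]. There are finitely many fluents and action types, whose arguments, apart from the situation, are objects. There is a countably infinite set $\mathcal N$ of object constants, called *names*, with unique name axioms. There are no other object functions or non-fluent predicates.

Besides the foundational and unique name axioms, a theory $\mathcal D$ has precondition axioms, successor state axioms, and a finite, consistent, first-order initial description $\mathcal D_0$. We usually suppress situation arguments.

The theory is *bounded* by $b$ if it entails that every fluent has at most $b$ tuples in every executable situation. (The inequality in [2] is strict, which only shifts $b$.) Boundedness of an initial description is defined in the same way, at $S_0$. All theories below are bounded and are given together with a bound. We write $k=b\sum_F\mathrm{arity}(F)$, and $N$ for the largest number of parameters of an action type.

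A *world* is a finite set of ground atoms, read as an interpretation with domain $\mathcal N$. A world respecting the bound mentions at most $k$ names. Let $W$ be the set of worlds satisfying $\mathcal D_0$.

We use the following facts from [2, Sections 6.1 and 6.2].

- Action terms can be eliminated from formulas about a single situation.
- If the domain is infinite and the fluent extensions are finite, the truth of a sentence is decidable. It depends only on the isomorphism type of the finite structure formed by those extensions and the names in the sentence.
- In a bounded theory, the result of an executable action can be computed.

Let $C$ be the finite set of names occurring in $\mathcal D$, outside the unique name axioms, or in the property under consideration. A *renaming* is a permutation of $\mathcal N$ that fixes each name in $C$. Renamings preserve $W$ and commute with the execution of actions.

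## 3 Online Executions and Plans

A *history* $\sigma$ is a finite sequence of ground actions. We write $\sigma(w)$ for the result of applying it to the world $w$. The history is *online executable* if
$$\mathcal D\models \mathit{Executable}(do(\sigma,S_0)).$$
A sentence $\varphi$ is *known* after $\sigma$ if $\mathcal D\models\varphi[do(\sigma,S_0)]$. The agent's *belief* after $\sigma$ is $B_\sigma=\{\sigma(w)\mid w\in W\}$.

**Lemma 1.** *A history is online executable iff it is executable from every $w\in W$. For such a history $\sigma$, a sentence is known iff it holds in every world of $B_\sigma$. Both conditions are decidable, and so is the equality $B_\sigma=B_\tau$ for online executable $\sigma,\tau$.*

*Proof.* Regression and elimination of action terms turn either entailment into the entailment of a sentence $\psi$ about $S_0$. Every $w\in W$ is the initial interpretation of a model of $\mathcal D$ [1].

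Conversely, take any model of $\mathcal D$. Consider the finitely many objects that occur in its initial fluent extensions or are denoted by names in $\mathcal D_0$ or $\psi$. Map them injectively into $\mathcal N$, sending the denotation of each such name to that name. The resulting world agrees with the model on $\mathcal D_0$ and $\psi$. This proves both equivalences, and shows that $W\neq\emptyset$.

Let $S$ consist of $C$ and the names in the histories and sentence at hand. Up to permutations fixing $S$, every $w\in W$ uses only $S$ and $k$ fixed further names. It suffices to examine these finitely many worlds. Moreover, $B_\sigma$ and $B_\tau$ are the closures under these permutations of two computable finite sets, so they can be compared. ∎

The proof also shows that our results hold with or without the assumption that every object has a name.

The *online transition system* has the online executable histories as states, the empty history as initial state, and transitions $\sigma\to\sigma\alpha$. We express its properties in the logic
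$$\Phi::=\mathbf K\varphi\mid\neg\Phi\mid\Phi\land\Phi\mid\langle-\rangle\Phi\mid Z\mid\mu Z.\Phi .$$
Here $\varphi$ is a first-order sentence, and $\mathbf K\varphi$ says that it is known. The other constructs have their usual meaning [6], with $Z$ occurring positively in $\mu Z.\Phi$.

*Online verification* asks whether a closed formula holds in the initial state. *Plan existence* for a goal sentence $G$ is the special case $\mu Z.\,\mathbf KG\lor\langle-\rangle Z$. A *plan* is an online executable history after which $G$ is known.

A theory is *unconditional* if each action type has an add list and a delete list of atoms over its parameters and names, and takes $w$ to $(w\setminus \mathit{Del})\cup \mathit{Add}$. It is a *STRIPS* theory if, in addition, each precondition is a conjunction of fluent literals, equalities and inequalities. In STRIPS plan existence, the goal is a conjunction of ground literals.

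For an unconditional theory, let $T_\sigma$ be the set of atoms *touched* by $\sigma$, that is, those in the add or delete list of one of its actions. Let $P_\sigma=\sigma(\emptyset)$.

**Lemma 2.** *Let $\mathcal D$ be unconditional and $\sigma$ online executable. Then $\sigma(w)=(w\setminus T_\sigma)\cup P_\sigma$, and $P_\sigma$ mentions at most $k$ names. A ground atom $a$ is*

1. *known to be true iff $a\in P_\sigma$ or $a\in(\bigcap W)\setminus T_\sigma$;*
2. *known to be false iff $a\notin P_\sigma$ and $a\notin(\bigcup W)\setminus T_\sigma$.*

*The atoms of $\bigcap W$ mention only names in $C$.*

*Proof.* The equation follows by induction on $\sigma$. It gives the bound on $P_\sigma$ and, by Lemma 1, the two equivalences. Finally, a renaming can remove any given name outside $C$ from a world in $W$. ∎

**Example 1.** Exactly one host in a network is faulty, and the agent does not know which:
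$$\exists x\,\forall y.\ \mathit{Faulty}(y)\equiv y=x .$$
The action $\mathit{repair}(y)$ is always possible and deletes $\mathit{Faulty}(y)$. This theory is bounded by 1. After repairing a nonempty finite set $X$ of hosts, the belief is
$$\{\emptyset\}\cup\{\{\mathit{Faulty}(d)\}\mid d\notin X\}.$$
This belief determines $X$. Thus there are infinitely many reachable beliefs even up to renaming.

## 4 Levels of Uncertainty

Let $I$ be a bounded initial description and $C_I$ its set of names. Let $U_I$ be the set of *possible atoms*, those belonging to some world that satisfies $I$. The *profile* $u_I(n)$ is the number of possible atoms over $C_I$ and $n$ further names.

A *pattern* of *dimension* $r$ is an atom $A(x_1,\dots,x_r)$ whose arguments are names from $C_I$ and exactly $r$ distinct variables, possibly repeated. We identify patterns that differ only in the choice of variables. The *instances* of a pattern are obtained by substituting distinct names outside $C_I$ for its variables.

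Every ground atom is an instance of exactly one pattern. By symmetry, either all instances of a pattern are possible or none is. If $p_r$ patterns of dimension $r$ are possible, then
$$u_I(n)=\sum_r p_r\,n(n-1)\cdots(n-r+1).$$
The numbers $p_r$ can be computed by examining finitely many worlds, as in Lemma 1.

Consider the possible patterns of positive dimension. The *level* of $I$ is

- 0 if there are none;
- 1 if there is exactly one, and it has dimension 1;
- 2 if there are at least two, and all have dimension 1;
- 3 otherwise.

The level of a theory is that of its initial description.

**Example 2.** "The faulty host is $h_1$ or $h_2$" has level 0. The description in Example 1 has level 1, as does "at most ten hosts are faulty". "Exactly one host is faulty and exactly one is infected" has profile $2n$ and level 2. "Exactly one pair satisfies $\mathit{Broken}(x,y)$" has profile $n^2$ and level 3.

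A *theory over $I$* is a bounded theory whose initial description consists of $I$ and of complete, finite extensions for some additional fluents. These additions change $u_I(n)$ into $u_I(n+e)+e'$ for constants $e,e'$, so they preserve the level.

We can now state the classification.

**Theorem 1.** *Fix a bounded initial description $I$. For theories over $I$:*

1. *plan existence is decidable iff $I$ has level 0, and the same holds for online verification;*
2. *online verification of STRIPS theories is decidable iff $I$ has level at most 1, and the same holds for unconditional theories;*
3. *STRIPS plan existence is decidable iff $I$ has level at most 2.*

*In each decidable case, $I$ may be part of the input.*

The three negative directions are Theorems 2, 3 and 4. Each stores the counters of a machine in the agent's belief, using a different encoding. The positive directions of the first two items are Theorems 5 and 6, which construct finite abstractions. At level 2 no computable finite abstraction can preserve all properties, by item 2. Theorem 7 instead bounds the number of objects that a plan needs.

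## 5 Undecidable Cases

A *two-counter machine* has finitely many states and transitions $(q,\mathit{op},q')$. The operation is $\mathit{inc}_i$, $\mathit{dec}_i$ or $\mathit{zero}_i$, with $i\in\{1,2\}$. A decrement requires a positive counter, and $\mathit{zero}_i$ requires counter $i$ to be zero. It is undecidable whether a state $q_f$ can be reached from $(q_0,0,0)$ [7].

A *register* is an additional unary fluent $R$ that initially holds of one specified name. An action reads it through an extra parameter $r$ and the precondition $R(r)$. The assignment $R:=t$ deletes $R(r)$ and adds $R(t)$. We leave such parameters implicit and write $R$ for its content.

All of this is expressible in STRIPS. A register holds exactly one object in every executable situation of every model, and its content is known after every online executable history. We keep control states, represented by names, in a register $\mathit{Ctl}$.

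### 5.1 One Unknown Object

**Theorem 2.** *If $I$ has level at least 1, plan existence is undecidable for theories over $I$, even for atomic goals.*

*Proof.* Let $H(y)$ say that $y\notin C_I$ and that $y$ occurs in a tuple of one of the fluents of $I$. No action will change these fluents. The extension $H_w$ of $H$ in an initial world $w$ has bounded size. Since some pattern of positive dimension is possible,
$$\bigcup_{w\in W}H_w=\mathcal N\setminus C_I. \tag{1}$$

Given a machine, add the register $\mathit{Ctl}$, initially $q_0$, and two initially empty unary fluents $R_1,R_2$. For each transition $(q,\mathit{op},q')$, add an action type with parameter $y$. It requires $\mathit{Ctl}=q$, sets $\mathit{Ctl}:=q'$, and has the following further precondition and effect.

| Operation | Precondition | Effect |
|---|---|---|
| $\mathit{inc}_i$ | $y\notin C_I\land\neg R_i(y)$ | add $R_i(y)$ if $H(y)$ holds |
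| $\mathit{dec}_i$ | $y\notin C_I\land(H(y)\supset R_i(y))$ | delete $R_i(y)$ |
| $\mathit{zero}_i$ | $\neg\exists z.R_i(z)$ | none |

In every model, $R_i$ stays within the extension of $H$. Hence the theory is bounded.

Along an online executable history, define finite sets $X_1,X_2\subseteq\mathcal N\setminus C_I$. They are initially empty. An $\mathit{inc}_i$ action inserts its parameter into $X_i$, and a $\mathit{dec}_i$ action removes it. By induction, the extension of $R_i$ in $\sigma(w)$ is $X_i\cap H_w$. By (1) and Lemma 1, for every $d\notin C_I$:

- $\neg R_i(d)$ is known iff $d\notin X_i$;
- $H(d)\supset R_i(d)$ is known iff $d\in X_i$;
- $\neg\exists z.R_i(z)$ is known iff $X_i=\emptyset$.

Thus an increment can always be performed and increases $|X_i|$ by exactly one. A decrement can be performed iff $X_i\ne\emptyset$, and decreases $|X_i|$ by exactly one. A zero test can be performed iff $X_i=\emptyset$.

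The map $\sigma\mapsto(\mathit{Ctl},|X_1|,|X_2|)$ is therefore a bisimulation with the configuration graph of the machine. A plan for $\mathit{Ctl}(q_f)$ exists iff the machine reaches $q_f$. ∎

Applying the construction to the description of Example 1 gives the following.

**Corollary 1.** *Plan existence and online verification are undecidable for theories with four unary fluents and bound 1, in which the only initial uncertainty is the identity of one object.*

To see how this differs from the problem decided in [2], add an action with precondition $\mathit{Faulty}(y)$ and effect $\mathit{Ctl}:=q_f$. Now every model can reach the goal in one step. But no instance of the new action is ever known to be possible, so plan existence remains undecidable.

### 5.2 Two Uncertain Properties

The preceding proof uses a conditional effect. Without such effects, we can still store information by deleting possible atoms. By Lemma 2, a possible atom that is never added is known to be false exactly when it has been deleted.

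**Theorem 3.** *If $I$ has level at least 2, there is a single STRIPS theory over $I$, with three action types, for which online verification is undecidable.*

*Proof.* There are atoms $A_1(x),A_2(x)$ and a finite set $C_1\supseteq C_I$ such that the atoms $A_i(d)$, for $i\in\{1,2\}$ and $d\notin C_1$, are possible and pairwise distinct. At level 2, take two possible patterns of dimension 1. At level 3, take a possible pattern of dimension at least 2. Replace all its variables but the first by distinct new names, in two disjoint ways, and put these names in $C_1$.

Add a register $\mathit{Sel}$, initially outside $C_1$. The action $\mathit{sel}(y)$ requires $y\notin C_1$ and sets $\mathit{Sel}:=y$. For $i=1,2$, the action $\mathit{del}_i$ deletes $A_i(\mathit{Sel})$. A second register $\mathit{Act}$ records the type of the last action. We abbreviate $\langle-\rangle(\mathbf K\,\mathit{Act}(a)\land\Phi)$ by $\langle a\rangle\Phi$. The fluents of $I$ only shrink, so the theory is bounded.

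Let $X_i$ be the finite set of names to which $\mathit{del}_i$ has been applied. The formula
$$\kappa_i=\mathbf K\,\neg\exists x.\,(\mathit{Sel}(x)\land A_i(x))$$
holds iff $\mathit{Sel}\in X_i$. We represent counter $i$ by $n_i=|X_i\setminus X_{3-i}|$. For a transition $t=(q,\mathit{op},q')$, define
$$
\Psi_t=\begin{cases}
\langle \mathit{sel}\rangle(\neg\kappa_1\land\neg\kappa_2\land\langle \mathit{del}_i\rangle Z_{q'})&\text{if }\mathit{op}=\mathit{inc}_i,\\
\langle \mathit{sel}\rangle(\kappa_i\land\neg\kappa_{3-i}\land\langle \mathit{del}_{3-i}\rangle Z_{q'})&\text{if }\mathit{op}=\mathit{dec}_i,\\
\neg\langle \mathit{sel}\rangle(\kappa_i\land\neg\kappa_{3-i})\ \land\ Z_{q'}&\text{if }\mathit{op}=\mathit{zero}_i.
\end{cases}
$$
The first formula puts a name that is in neither set into $X_i$. The second moves a name from $X_i\setminus X_{3-i}$ into $X_1\cap X_2$. The third checks that $n_i=0$. None changes the other counter.

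Consider the equations $Z_{q_f}=\mathit{true}$ and, for $q\ne q_f$, $Z_q=\bigvee\{\Psi_t\mid t\text{ leaves }q\}$. By induction, the $j$-th approximant of $Z_q$ contains exactly the histories for which the machine reaches $q_f$ from $(q,n_1,n_2)$ in fewer than $j$ steps.

The right-hand sides commute with increasing unions, so the least solution is the union of these approximants. Simultaneous least fixpoints can be effectively rewritten as nested ones [6]. The formula obtained for $Z_{q_0}$ holds initially iff the machine reaches $q_f$. ∎

### 5.3 One Uncertain Pair

The last proof uses $\neg\kappa_i$ to check that something is *not* known, which a precondition cannot do. In particular, a STRIPS plan cannot directly check that an object has not been used before. At level 3, it can do so by walking through a list of the objects used so far.

**Theorem 4.** *If $I$ has level 3, STRIPS plan existence is undecidable for theories over $I$.*

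*Proof.* Take a possible pattern of dimension at least 2, and replace all but two of its variables by distinct new names. This gives an atom $E(x,y)$ and a finite set $C_1\supseteq C_I$ such that the atoms $E(d,e)$, for distinct $d,e\notin C_1$, are possible and pairwise distinct. Write
$$\mathit{link}(x,y)\quad\text{for}\quad x\ne y\land\neg E(x,y).$$
No action will add an $E$-atom. So, for distinct $d,e\notin C_1$, the condition $\mathit{link}(d,e)$ is known iff $E(d,e)$ has been deleted.

Fix $z\notin C_1$. Add registers $\mathit{Last},\mathit{New},\mathit{Scan},R_1,R_2$, initially $z$. Add $\mathit{Ctl}$, initially $\mathit{build}$, where $\mathit{build}$ and $\mathit{check}$ are not states of the machine.

The actions are listed below. Those with a parameter $y$ also require $y\notin C_1$. The last three rows give one action type for each machine transition.

| Control | Precondition | Effect |
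|---|---|---|
| $\mathit{build}\to \mathit{check}$ | $y\ne z$ | $\mathit{New}:=y$; $\mathit{Scan}:=z$ |
| $\mathit{check}\to \mathit{check}$ | $\mathit{link}(\mathit{Scan},y)\land y\ne \mathit{New}$ | $\mathit{Scan}:=y$ |
| $\mathit{check}\to \mathit{build}$ | $\mathit{Scan}=\mathit{Last}$ | delete $E(\mathit{Last},\mathit{New})$; $\mathit{Last}:=\mathit{New}$ |
| $\mathit{build}\to q_0$ | none | none |
| $(q,\mathit{inc}_i,q')$ | $\mathit{link}(R_i,y)$ | $R_i:=y$ |
| $(q,\mathit{dec}_i,q')$ | $\mathit{link}(y,R_i)$ | $R_i:=y$ |
| $(q,\mathit{zero}_i,q')$ | $R_i=z$ | none |

The fluents of $I$ only shrink and the others are registers, so the theory is bounded. Every online executable history satisfies the following invariant.

> There are distinct names $z=a_0,a_1,\dots,a_n=\mathit{Last}$ outside $C_1$ such that the deleted $E$-atoms are exactly $E(a_j,a_{j+1})$ for $j<n$. In state $\mathit{check}$, we also have $\mathit{Scan}=a_j$ for some $j$, with $\mathit{New}\notin C_1\cup\{a_0,\dots,a_j\}$.

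The invariant holds initially with $n=0$. The first action establishes its second part with $j=0$. The second action forces $y=a_{j+1}$ and checks that this name differs from $\mathit{New}$. The third forces $j=n$, so the name it appends is new. The remaining actions do not alter the list.

Conversely, a list of any length can be built by always choosing an unused name. After entering $q_0$ the list is fixed, and $R_i=a_j$ represents the value $j$ of counter $i$. The last three rows then simulate exactly those runs of the machine whose counters stay at most $n$. Every finite run has this property for some $n$. Hence a plan for $\mathit{Ctl}(q_f)$ exists iff the machine reaches $q_f$. ∎

The theories in Theorems 3 and 4 are even *effect bounded* in the sense of [2, Section 4.2]: for each fluent, an action's add list is no longer than its delete list.

## 6 Decidable Cases

### 6.1 Finite Abstractions

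**Lemma 3.** *Let $\approx$ be a decidable equivalence with finitely many classes on the online executable histories. Suppose that:*

1. *$\sigma\approx\pi\sigma$ for every renaming $\pi$;*
2. *equivalent histories agree on $\mathbf K\varphi$ for all sentences $\varphi$ with names in $C$;*
3. *if $\sigma\approx\tau$, every successor of $\sigma$ is equivalent to a successor of $\tau$.*

*Then online verification is decidable for formulas with names in $C$.*

*Proof.* By condition 1, every successor of $\sigma$ is equivalent to one whose last action uses only $C$, the names in $\sigma$, and $N$ fixed further names. These successors can be listed by Lemma 1.

Explore from the empty history, keeping one history from each class. This terminates and computes the quotient system. By conditions 2 and 3, the quotient is bisimilar to the online transition system. Bisimilar systems satisfy the same μ-calculus formulas, and finite systems can be model checked [6]. ∎

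Call a theory *belief bounded* if there is a number $m$ with the following property. For each online executable $\sigma$, there is a set $S$ of at most $m$ names such that every permutation fixing $S$ pointwise maps $B_\sigma$ to itself. Example 1 shows that boundedness does not imply this.

**Theorem 5.** *Online verification is decidable for bounded theories that are belief bounded. These include all theories of level 0.*

*Proof.* Put $\sigma\approx\tau$ if $B_\tau=\pi B_\sigma$ for some renaming $\pi$. Since $\pi B_\sigma=B_{\pi\sigma}$, condition 1 of Lemma 3 holds. Conditions 2 and 3 follow from Lemma 1, matching an action $\alpha$ with $\pi\alpha$.

Up to renamings fixing the names in $\tau$, there are only finitely many histories $\pi\sigma$. So $\approx$ is decidable by Lemma 1.

Fix a set $S^*$ of $m$ names outside $C$. After a renaming, each reachable belief is invariant under the permutations fixing $C\cup S^*$. The worlds respecting the bound form finitely many orbits under these permutations, and the belief is a union of orbits. Thus $\approx$ has finitely many classes.

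At level 0, the set $W$ is finite. We may take $S$ to be the set of at most $k|W|$ names occurring in $B_\sigma$. ∎

### 6.2 Unconditional Effects at Level 1

In the rest of this section, the theory is unconditional and has level at most 2. Let $A_1(x),\dots,A_c(x)$ be its possible patterns of dimension 1. Then
$$\textstyle\bigcup W=U_0\cup\{A_j(d)\mid 1\le j\le c,\ d\notin C\},$$
where $U_0$ is a finite set of atoms over $C$.

The *marks* of a name $d\notin C$ are $m_\sigma(d)=\{j\mid A_j(d)\in T_\sigma\}$. Marks are never lost, and an action marks only its own parameters. The *configuration* of $\sigma$ is
$$(P_\sigma,\ T_\sigma\cap U_0,\ m_\sigma).$$
By Lemma 2 it determines $B_\sigma$. Together with the next action, it also determines the next configuration.

**Theorem 6.** *Online verification is decidable for unconditional theories of level at most 1.*

*Proof.* By Theorem 5 we may assume $c=1$. Let $M_\sigma$ be the finite set of marked names, and let $\theta=2k+N$. Given $\sigma$ and $\tau$, call a renaming $h$ *faithful* on a set $X$ if $d\in M_\sigma\Leftrightarrow h(d)\in M_\tau$ for all $d\in X$. Put $\sigma\approx\tau$ if:

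- $T_\sigma\cap U_0=T_\tau\cap U_0$;
- $\min(|M_\sigma|,\theta)=\min(|M_\tau|,\theta)$;
- some renaming $h$ maps $P_\sigma$ onto $P_\tau$ and is faithful on the names in $P_\sigma$.

This is a decidable equivalence with finitely many classes, and it satisfies condition 1 of Lemma 3.

Suppose $\sigma\approx\tau$. If a renaming is faithful on $X$, and $X\subseteq Y$ with $|Y|\le\theta$, it can be changed outside $X$ so as to be faithful on $Y$. Indeed,
$$|Y\cap M_\sigma|\le\min(|M_\sigma|,\theta)\le|M_\tau|,$$
so there are enough marked images, and there are infinitely many unmarked ones.

Let $\alpha$ be a ground action, and let $X$ consist of its parameters and the names in $P_\sigma$. We may thus assume that $h$ is faithful on $X$. Let $\varphi$ be a sentence with names in $C\cup X$.

Suppose that $\varphi$ fails in $\sigma(w)$ for some $w\in W$. Since $|X|+k\le\theta$, some renaming $g$ agrees with $h$ on $X$ and is faithful on the names in $w$. Then $g(w)\in W$, and Lemma 2 gives $g(\sigma(w))=\tau(g(w))$. So $h(\varphi)$ fails in a world of $B_\tau$.

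The same argument applies to $h^{-1}$. Hence $\varphi$ is known after $\sigma$ iff $h(\varphi)$ is known after $\tau$. This gives condition 2. Applied to the precondition of $\alpha$, it shows that $\sigma\alpha$ is online executable iff $\tau\,h(\alpha)$ is.

The two actions touch the same atoms of $U_0$ and mark equally many previously unmarked names. Afterwards $h$ is still faithful on $X$, and it maps $P_{\sigma\alpha}$, whose names lie in $C\cup X$, onto $P_{\tau h(\alpha)}$. Thus $\sigma\alpha\approx\tau\,h(\alpha)$, which gives condition 3. ∎

### 6.3 Plans with Few Objects

We now show that a STRIPS plan can be replayed within a fixed pool of names. A name with more marks can stand in for one with fewer. The difficulty is to avoid using up a name whose particular combination of marks is needed later.

**Theorem 7.** *Let $\mathcal D$ be a STRIPS theory of level at most 2, with $c$ possible patterns of dimension 1. If a conjunction of ground literals has a plan, then it has a plan using at most $(k+N)(c+1)^c$ names outside $C$. Consequently, STRIPS plan existence is decidable for such theories.*

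*Proof.* Put $L=k+N$ and fix a set $O$ of $L(c+1)^c$ names outside $C$. We translate a given plan, action by action, into a plan over $C\cup O$. Let $(P,T,m)$ and $(P',T',m')$ be the configurations of the current original prefix and of its translation.

Call a set $S\subseteq\{1,\dots,c\}$ *abundant* if at least $L(c+1)^{c-|S|}$ names $o\in O$ satisfy $m'(o)\supseteq S$. Call a set *covered* if it is contained in an abundant set. The empty set is abundant. Both properties persist as the translation proceeds, since marks only grow.

*Claim.* If $S$ is maximal among the abundant sets, then at least $L$ names $o\in O$ satisfy $m'(o)=S$.

This is immediate if $|S|=c$. Otherwise, none of the sets $S\cup\{j\}$ with $j\notin S$ is abundant. The number of names with marks exactly $S$ is therefore at least
$$L(c+1)^{c-|S|}-c\,L(c+1)^{c-|S|-1}=L(c+1)^{c-|S|-1}\ge L .$$

*The invariant.* Let $V$ be the set of names $d\notin C$ such that $d$ occurs in $P$ or $m(d)$ is not covered. We maintain an injection $h:V\to O$, extended by the identity on $C$, such that
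$$h(P)=P',\qquad T=T',\qquad m(d)\subseteq m'(h(d))\ \text{ for all }d\in V. \tag{2}$$
Initially $V=\emptyset$ and (2) holds.

*Choosing the next action.* Let $\alpha$ be the next original action. We extend $h$ to its parameters one at a time. If a parameter $d\notin C$ has no image yet, then $m(d)$ is covered. Choose a maximal abundant set $S\supseteq m(d)$.

By the claim, at least $L$ names in $O$ have marks exactly $S$. None is the image of a name $e$ with $m(e)$ uncovered, because (2) would give $m(e)\subseteq S$. At most $k$ are images of names in $P$, and at most $N-1$ are images of other parameters. So one of them is free, and we take it as $h(d)$.

The extended map is injective and satisfies the inclusion in (2) for all names outside $C$ in its domain. We translate $\alpha$ to $h(\alpha)$.

*Executability.* A conjunction is known iff each conjunct is known. Equalities and inequalities are preserved by injectivity. By Lemma 2 and (2), the same literals over $C$ are known after both prefixes.

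Now let $a$ be an atom of the precondition that mentions a name outside $C$. By injectivity, $a\in P$ iff $h(a)\in P'$.

- If $a$ is known to be true, then $a\in P$ by Lemma 2, so $h(a)$ is known to be true.
- If $a$ is known to be false, then $h(a)\notin P'$. If $h(a)$ is not a possible atom, it is known to be false. Otherwise $a=A_j(d)$ for some $j$ and $d$. Lemma 2 gives $j\in m(d)\subseteq m'(h(d))$, so again $h(a)$ is known to be false.

Thus $h(\alpha)$ can be performed.

*Restoring the invariant.* The effects of $h(\alpha)$ are the images of those of $\alpha$. So the conditions in (2) still hold for the extended map after both actions.

A name outside its domain has unchanged marks, which remain covered, and does not occur in the new $P$. Hence the new $V$ is contained in that domain, and we restrict $h$ to it.

At the end, the same literals over $C$ are known after both histories, so the translation is a plan. There are finitely many configurations over $C\cup O$, so plan existence reduces to a finite search. ∎

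This completes the proof of Theorem 1.

## 7 Computational Complexity

We now treat the initial description as part of the input. We assume that $b$ is written in unary and that fluent arity is bounded by a fixed positive constant.

**Theorem 8.** *Under these assumptions, STRIPS plan existence for theories of level at most 2 is NEXPTIME-complete. Hardness holds with bound 1 and fluents of arity at most 1.*

*Proof. Membership.* The numbers $k$, $N$, $c$ and $|U_0|$ are polynomial in the input size. We compute the possible patterns, $U_0$ and $\bigcap W$ in exponential time, by evaluating $\mathcal D_0$ on all worlds over $C$ and $k$ further names that respect the bound.

Take a shortest plan over $C\cup O$, with $O$ as in Theorem 7. It repeats no configuration. The last two components of a configuration only grow, so they change at most $|U_0|+c|O|$ times. The first component has polynomially many atoms over exponentially many names, so it has exponentially many values. The plan therefore has at most exponential length. We can guess it and check it using Lemma 2.

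*Hardness.* Given a Boolean circuit that computes the edge relation of a graph on $\{0,1\}^n$, with $n\ge1$, it is NEXPTIME-complete to decide whether the graph is 3-colourable [8].

Use unary fluents $\mathit{Bit}_{i,0},\mathit{Bit}_{i,1}$ for $1\le i\le n$, and $\mathit{Col}_1,\mathit{Col}_2,\mathit{Col}_3$. The initial description says that each holds of exactly one object, so it has level 2.

We mark a name $d$ with one of these fluents $F$ by deleting $F(d)$. The precondition $\neg F(d)$ tests that this has been done. Say that $d$ *carries* a vertex $v$ if it is marked with $\mathit{Bit}_{i,v_i}$ for every $i$. Consider the following nondeterministic program with two registers $X,Y$, in which a failed test blocks execution.

1. For each vertex $v$, in lexicographic order:
   - load any name into $X$;
   - for each $v'<v$, load a name into $Y$, and test that it carries $v'$ and differs from $X$;
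   - mark $X$ with all $\mathit{Bit}_{i,v_i}$ and with one colour.
2. For each pair $(v,v')$ that the circuit declares to be an edge:
   - load names into $X,Y$ and test that they carry $v,v'$ respectively;
   - choose two different colours, and test that $X$ has the first and $Y$ the second.

By induction, after the round for $v$ in step 1, the marked names are distinct names $d_{v'}$ for $v'\le v$. Each $d_{v'}$ has exactly the bit marks of $v'$ and one colour. Indeed, each earlier vertex has a unique carrier, so the inner loop forces $X$ to differ from every marked name. Any unmarked name can pass that loop.

Step 1 can thus record any colouring and records nothing else. Step 2 can finish iff that colouring is proper.

Polynomially many Boolean variables suffice for the loop indices and circuit gates. The program can be written with polynomially many instructions, each of which tests or changes one variable or mark, loads a register, or compares the registers. Use 0-ary fluents for the variables, $\mathit{Ctl}$ as program counter, and one STRIPS action type for each branch of each instruction.

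These additional fluents are always known, and the theory is bounded by 1. It has a plan for reaching the end of the program iff the graph is 3-colourable. ∎

For an edgeless graph, this construction has a plan, and every plan uses at least $2^n$ names. Here $c=2n+3$ and the theory has size polynomial in $n$. So the bound in Theorem 7 must be at least exponential in $c$. By comparison, the abstraction of a single model in [2] needs only $2(k+|C|)+N$ objects.

## 8 Related Work

Bounded action theories and their verification are due to De Giacomo, Lespérance and Patrizi [2]. Calvanese, De Giacomo, Montali and Patrizi [9] extended decidability to the first-order μ-calculus with unrestricted quantification across situations, and showed that first-order LTL with such quantification is undecidable. These results evaluate a property in each model separately. Our lower bounds use no quantification across situations, and Theorems 2 and 4 use only reachability.

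The closest work is that of De Giacomo, Lespérance, Patrizi and Vassos [4], whose online verification problem we study. They show that progression of bounded theories is first-order, and assert that online verification is decidable for these theories. Corollary 1 contradicts the second assertion. It also contradicts the corresponding assertion for linear time with sensing [5], since "the goal is never known to hold" is a linear-time property and our theories need no sensing.

As we understand it, the argument of [4] identifies beliefs up to renaming. Example 1 shows that this can leave infinitely many classes. Theorem 5 is that argument with an explicit hypothesis that makes it work, and its level 0 case is essentially the epistemic boundedness result of [3]. The progression results of [4, 5] and the theorems of [2, 3] are unaffected.

The idea behind Theorem 2 comes from automata over infinite alphabets, where a universal choice of data value is used to check an encoded computation. See Neven, Schwentick and Vianu [10], Demri and Lazić [11], and the treatment of register automata with guessing in [12]. We apply it to deterministic actions with only initial uncertainty, and to every initial description of positive level.

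Encoding counters by unbounded relations is also standard in database-driven systems [13]. Undecidability is known for planning with actions that create objects [14], and for knowledge-based programs that choose action arguments [15]. Those results do not assume bounded fluent extensions. The compilation of a space-bounded program into STRIPS in Theorem 8 follows the idea of Bylander [16]. To our knowledge, the classification in Theorem 1, the bound in Theorem 7, and Theorem 8 are new.

## 9 Conclusion

We have shown that decidability for bounded action theories does not extend from entailment to plans and online executions. For arbitrary actions, it extends exactly for those initial descriptions that leave finitely many atoms possible. For STRIPS actions, verification tolerates one further unary pattern, and planning tolerates any number of them. The profile of the initial description determines each threshold.

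One intermediate problem is not settled here: plan existence at level 2, with unconditional effects and arbitrary first-order preconditions. It is decidable at level 1 and undecidable at level 3. Another question is which guarantees about sensing restore decidability above these thresholds.

## References

1. R. Reiter. *Knowledge in Action*. MIT Press, 2001.
2. G. De Giacomo, Y. Lespérance, F. Patrizi. Bounded situation calculus action theories. *Artificial Intelligence* 237:172–203, 2016. Section numbers refer to arXiv:1509.02012.
3. G. De Giacomo, Y. Lespérance, F. Patrizi. Bounded epistemic situation calculus theories. IJCAI, 2013.
4. G. De Giacomo, Y. Lespérance, F. Patrizi, S. Vassos. Progression and verification of situation calculus agents with bounded beliefs. AAMAS, 2014; *Studia Logica* 104, 2016.
5. G. De Giacomo, Y. Lespérance, F. Patrizi, S. Vassos. LTL verification of online executions with sensing in bounded situation calculus. ECAI, 2014.
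6. J. Bradfield, C. Stirling. Modal mu-calculi. In *Handbook of Modal Logic*. Elsevier, 2007.
7. M. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.
8. C. Papadimitriou, M. Yannakakis. A note on succinct representations of graphs. *Information and Control* 71, 1986.
9. D. Calvanese, G. De Giacomo, M. Montali, F. Patrizi. First-order μ-calculus over generic transition systems and applications to the situation calculus. *Information and Computation* 259, 2018.
10. F. Neven, T. Schwentick, V. Vianu. Finite state machines for strings over infinite alphabets. *ACM Transactions on Computational Logic* 5, 2004.
11. S. Demri, R. Lazić. LTL with the freeze quantifier and register automata. *ACM Transactions on Computational Logic* 10, 2009.
12. M. Bojańczyk. *Slightly Infinite Sets*. Book draft, 2019.
13. P. A. Abdulla, C. Aiswarya, M. F. Atig, M. Montali, O. Rezine. Recency-bounded verification of dynamic database-driven systems. PODS, 2016. arXiv:1604.03413.
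14. J. Hoffmann, P. Bertoli, M. Helmert, M. Pistore. Message-based web service composition, integrity constraints, and planning under uncertainty: a new connection. *Journal of Artificial Intelligence Research* 35, 2009.
15. B. Zarrieß, J. Claßen. Verification of knowledge-based programs over description logic actions. IJCAI, 2015.
16. T. Bylander. The computational complexity of propositional STRIPS planning. *Artificial Intelligence* 69, 1994.
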